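# How simple is the modified Kantorovich inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein's modified Kantorovich inequality is a test for quadratic convergence of Newton's method in Banach spaces. It controls the derivative, which may be discontinuous, only along Newton steps. We prove it by one short induction that needs a single series and no infinite product. The printed statement is false in some details, so we correct a sign, include the end point of the step, raise the radius 1.68 to 1.6878…, and enlarge the first three step bounds. Examples show that each correction is necessary and that the new radius and step bounds are best possible.

---

Kantorovich (1948) gave a test under which Newton's method converges quadratically to a root. Following Smale (1986), a starting point with this property is called an approximate root. Goldstein (1988, Theorem 1.0) replaced the Lipschitz constant in the test by a constant $K$ that measures the relative change of the derivative along Newton steps.

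The classical theorem has several simplified or expository proofs, among them Ortega (1968), Ferreira and Svaiter (2012), Ciarlet and Mardare (2012), and Lecerf and Saadé (2016). They assume a continuous derivative and do not cover Goldstein's theorem, of which we know no proof but his. That proof follows Kantorovich's recursions. It evaluates a series and two infinite products, and then treats the rate by a separate argument.

We keep his estimate for a single step and shorten the rest. The main observation is that a step lowers $1/\|f'(x)^{-1}\|$ by at most $K$ times its length. A bound on the length of the path therefore also bounds the inverses, and the induction that gives this bound also gives the rate.

We cannot prove the theorem exactly as printed, because it is false. We make the following corrections and keep the constants $1/3$ and $2.3$.

1. The report tests the derivative at $x+tf'(x)^{-1}f(x)$ for $0<t<1$. The sign must be negative and $t=1$ must be included, as they are in the report's own proof (Claim 2.2).
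2. The report uses a ball of radius $1.68$ times the first step. The series behind this number sums to $1.6878\ldots$, and no smaller radius will do (Claim 2.1). The radius $1.68$ is valid if $1/3$ is lowered to $0.33$.
3. The printed rate fails for $n=1,2,3$. We prove the best possible step bounds, which imply the printed ones for $n\ge4$ (Remark 1.2). One of the report's side estimates also needs repair (Remark 1.3).

All references to Goldstein's text are to the 1988 report. We have not seen the later article Goldstein (1990).

Let $E$ and $F$ be nonzero real Banach spaces, let $E'\subset E$ be open, and let $f:E'\to F$ be Fréchet differentiable. Where $f'(x)$ is invertible, put
$$x^+=x-f'(x)^{-1}f(x),\qquad \eta(x)=\|x^+-x\|,\qquad \beta(x)=\|f'(x)^{-1}\|.$$
The Newton sequence is $x_{n+1}=x_n^+$. We write $A_n=f'(x_n)$, $\eta_n=\eta(x_n)$ and $\beta_n=\beta(x_n)$.

We use two standard facts.

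- *Neumann series.* If $\|T\|<1$, then $I-T$ has an inverse of norm at most $1/(1-\|T\|)$.
- *Mean value inequality.* If $G$ is differentiable with $\|G'\|\le M$ at every point of a segment $[a,b]$, then $\|G(b)-G(a)\|\le M\|b-a\|$.

For $0<h\le1/3$ define
$$c_0=\frac1h-1,\qquad c_{n+1}=c_n^2-1,\qquad \rho(h)=1+\frac1{c_0}+\frac1{c_0c_1}+\frac1{c_0c_1c_2}+\cdots.$$
The $c_n$ increase with $n$. For $h=1/3$ they are $2,3,8,63,\dots$, and for smaller $h$ they are larger. Hence
$$\rho(h)\le 1+\frac12+\frac16+\frac1{48}\cdot\frac{63}{62}<1.688.$$

**THEOREM 1.0** Let $0<h\le1/3$ and $r\ge\rho(h)$; for instance, $h=1/3$ and $r=1.688$. Suppose that $f'(x_0)$ is invertible and that $E'$ contains the ball
$$S=\{x:\|x-x_0\|\le r\eta_0\}.$$
Let $S'$ consist of the $x\in S$ at which $f'(x)$ is invertible and $\beta(x)\le2.3\beta_0$. Suppose that $K\ge0$ satisfies
$$\|I-f'(x)^{-1}f'(\xi)\|\le K\beta(x)\eta(x)\qquad\text{for } x\in S',\ \xi\in[x,x^+]\cap S.\tag{1}$$
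If $K\beta_0\eta_0\le h$, then $x_0$ is an approximate root. More precisely, the Newton sequence is well defined, stays in $S'$, and converges to a root $x^*\in S$, with
$$\eta_n\le\frac{\eta_0}{c_0\cdots c_{n-1}},\qquad \eta_{n+1}\le3.45\,K\beta_0\,\eta_n^2,\qquad \|x_n-x^*\|\le\rho(h)\,\eta_n.\tag{2}$$

**PROOF** Put $h_n=K\beta_n\eta_n$ and $\rho=\rho(h)$. We show by induction that $A_n$ exists and is invertible, that $h_n\le1/(c_n+1)$, and that
$$\eta_{j+1}\le\frac{\eta_j}{c_j},\qquad \frac1{\beta_{j+1}}\ge\frac1{\beta_j}-K\eta_j\qquad(j<n).\tag{3}$$
For $n=0$ this is the hypothesis. Assume it for $n$.

The first inequality in (3) gives $\eta_0+\dots+\eta_n\le\rho\eta_0$, so $[x_n,x_{n+1}]\subset S$. Summing the second over $j$ gives
$$\beta_0/\beta_n\ge1-K\beta_0\rho\eta_0\ge1-1.688/3>1/2.3,$$
so $x_n\in S'$. By (1), the map $G(\xi)=\xi-A_n^{-1}f(\xi)$ therefore has $\|G'\|\le h_n$ on $[x_n,x_{n+1}]$. We have
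$$A_{n+1}=A_n\bigl(I-G'(x_{n+1})\bigr),\qquad A_n^{-1}f(x_{n+1})=G(x_n)-G(x_{n+1}).$$
By the first identity and the Neumann series, $A_{n+1}$ is invertible and $\|A_{n+1}^{-1}v\|\le\|A_n^{-1}v\|/(1-h_n)$ for all $v$. By the second identity and the mean value inequality, $\|A_n^{-1}f(x_{n+1})\|\le h_n\eta_n$. Thus
$$\beta_{n+1}\le\frac{\beta_n}{1-h_n},\qquad \eta_{n+1}\le\frac{h_n\eta_n}{1-h_n}.\tag{4}$$
Since $(1-h_n)/\beta_n=1/\beta_n-K\eta_n$ and $h_n/(1-h_n)\le1/c_n$, this gives (3) for $j=n$. Multiplying the two inequalities in (4) gives $h_{n+1}\le1/c_n^2=1/(c_{n+1}+1)$, which closes the induction.

The steps are summable, so $x_n\to x^*\in S$. The first and last bounds in (2) follow from (3), since the $c_n$ increase. The middle one follows from (4), $h_n\le1/3$ and $\beta_n\le2.3\beta_0$. Finally, $\|A_{n+1}\|\le\frac43\|A_n\|$ and $\eta_{n+1}\le\frac12\eta_n$, so
$$\|f(x_n)\|\le\|A_n\|\eta_n\le(2/3)^n\|A_0\|\eta_0\to0.$$
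Hence $f(x^*)=0$. ∎

**REMARK 1.1** The estimate (4) and its derivation are Goldstein's, after Kantorovich, and the recursion for $c_n$ rewrites his recursion for $h_n$. The same recursion governs the Newton decrement in Nesterov and Nemirovskii (1994). A linear lower bound for $1/\beta$ is familiar from the majorant proofs; see Ferreira and Svaiter (2012, Proposition 5). There it comes from a Lipschitz comparison with $f'(x_0)$, which is not available here, so we obtain it by summing along the path.

The savings over Goldstein's proof are three. The sum just mentioned replaces his infinite product for $\beta_n$. The inequality $\frac43\cdot\frac12<1$ replaces his infinite product for $\|A_n\|$. The rate needs no separate argument.

The proof is now complete. What follows only compares the theorem with the printed version.

**REMARK 1.2** The rate printed in the report is $\eta_n/\eta_0\le R_n$, where
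$$R_n=(4/9)^n(9h_0/4)^{2^n-1}.$$
Its derivation drops the factors $(1-h_j)^{-1}$. To compare it with (2), take $h=h_0$; if $h_0=0$, then $\eta_1=0$ and there is nothing to prove. Put $\lambda_j=\frac49(9h/4)^{2^j}c_j$. Then (2) reads
$$\eta_n/\eta_0\le R_n/(\lambda_0\cdots\lambda_{n-1}).$$
Now $\lambda_0=1-h$ and $\lambda_{j+1}=\frac94(1-c_j^{-2})\lambda_j^2$. Hence $\lambda_0\ge\frac23$, $\lambda_1\ge\frac34$, $\lambda_2\ge\frac98$, and $\lambda_j>2$ for $j\ge3$.

So the printed bound holds for $n\ge4$. For $n=1,2,3$ it holds after multiplication by $\frac32$, $2$, $\frac{16}9$ respectively. By Claim 2.1(b) with $h=1/3$, these factors cannot be lowered.

**REMARK 1.3** The report's proof ends with two side estimates, (I) and (II). The last bound in (2) is (II) with the corrected radius.

For (I), note that $\|A_{n+1}\|\le(1+h_n)\|A_n\|$ and $\sum_{n\ge3}h_n<1/50$. Since $\frac43\cdot\frac54\cdot\frac{10}9\,e^{1/50}<1.9$, we get
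$$\|f(x_n)\|\le1.9\,\|A_0\|\,\eta_n.$$
This is (I) with $\|A_0\|\eta_0$ in place of $\|f(x_0)\|$, and the replacement is needed. On the Euclidean plane take $x_0=0$ and $f(s,y)=(\epsilon(s-1),\,y+s^2/6)$, with $0<\epsilon<1$. Then $\eta_0=1$, $\beta(x)\ge\beta_0=1/\epsilon$, and (1) holds with $K=\epsilon/3$. Yet $\eta_1=1/6$, while $\|f(x_1)\|/\|f(x_0)\|=1/(6\epsilon)$ is unbounded.

**CONSTRUCTION 2.0** Hypothesis (1) concerns all of $S'$, so a counterexample must satisfy it away from the iterates too. We arrange this by confining $S'$ to a hyperplane.

Let $E=F=\mathbb R\times\mathbb R\times\mathbb C$, a Euclidean space of real dimension four, and let $x_0=0$. Choose $g\in C^1(\mathbb R)$ with $g'>0$, $g(0)=-1$ and $g'(0)=1$. Choose a differentiable $\psi:\mathbb R^2\to\mathbb R$ with $\psi(s,0)=0$ and $|\psi_w|\le1$, such that $\phi(s)=\psi_w(s,0)$ is nonnegative and $\phi(0)=1$. Define
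$$f(s,w,u)=\bigl(g(s),\ \psi(s,w),\ u+\gamma(w)\bigr),\qquad \gamma(w)=w^2e^{i/w^2},\quad\gamma(0)=0.$$
This map is differentiable everywhere, and $\beta_0=\eta_0=1$.

For $w\ne0$ we have $|\gamma'(w)|^2=4(w^2+w^{-2})\ge8$. The derivative of $f$ sends $(0,1,-\gamma'(w))$, of length at least $3$, to $(0,\psi_w,0)$, of length at most $1$. So $S'$ lies in the hyperplane $w=0$.

On that hyperplane $f'=\operatorname{diag}(g'(s),\phi(s),1,1)$. Where this is invertible, $x^+=(N(s),0,0)$ with $N(s)=s-g(s)/g'(s)$. Also $\beta(x)\ge1/\phi(s)$ and $\eta(x)\ge|N(s)-s|$. Thus (1) holds on the whole segment $[x,x^+]$ provided that, for $\sigma$ between $s$ and $N(s)$,
$$D:=\max\left\{\Bigl|1-\frac{g'(\sigma)}{g'(s)}\Bigr|,\ \Bigl|1-\frac{\phi(\sigma)}{\phi(s)}\Bigr|\right\}\le K\,\frac{|N(s)-s|}{\phi(s)}.\tag{5}$$

**CLAIM 2.1** Let $0<h\le1/3$.

(a) If $0<r<\rho(h)$, some differentiable map of $\mathbb R^4$ satisfies the other hypotheses of Theorem 1.0, with (1) on whole segments, and has no root. This applies to $h=1/3$, $r=1.68$.

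(b) For each $m$ and each $r\ge\rho(h)$, there are maps satisfying the hypotheses for which $\eta_n/\eta_0$ is arbitrarily close to $1/(c_0\cdots c_{n-1})$ for all $n\le m$.

**PROOF** Take $k<h$ close to $h$, and in this proof form the $c_n$ from $k$. Put
$$e_n=1/(c_0\cdots c_{n-1}),\qquad b_n=k(c_n+1)e_n.$$
Then $e_0=b_0=1$ and $b_{n+1}=kc_ne_n$. It follows that
$$b_n-b_{n+1}=ke_n,\qquad b_{n+1}e_{n+1}=ke_n^2,\qquad b_n-b_{n+2}=ke_nb_n/b_{n+1}.\tag{6}$$
For (a), choose $m$ and $k$ so that $e_0+\dots+e_{m-1}>r$. This is possible because the partial sums of $\rho$ are continuous in $h$.

We use Construction 2.0 with $\psi(s,w)=\phi(s)w$ and a small $\epsilon>0$. Let $g'=\phi=1$ for $s\le0$, and let $s_0=0$. For $n=0,\dots,m$ in turn, put $s_{n+1}=N(s_n)$ and extend both functions to $[s_n,s_{n+1}]$ as follows.

- The function $\phi$ decreases smoothly from $b_n$ to $b_{n+1}$ on $[s_n,s_n+\epsilon]$.
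- The function $g'$ does the same on $[s_n+\epsilon,s_n+2\epsilon]$.
- Each is constant on the rest of the interval.

Induction with the first two identities in (6) gives
$$g(s_n)=-b_ne_n+O(\epsilon),\qquad N(s_n)-s_n=e_n+O(\epsilon)\qquad(n\le m+1).$$
So for small $\epsilon$ the construction makes sense and $g(s_{m+1})<0$. On $(-\infty,s_{m+1}]$ the function $N$ is nondecreasing, because $N'=gg''/g'^2\ge0$.

Beyond $s_{m+1}$ keep $\phi$ constant. For (a), let $g'$ decrease to zero so fast that $g$ stays negative; then $f$ has no root. For (b), keep $g'$ constant.

We check (5) at two kinds of points.

*First kind:* $s_{n-1}+2\epsilon\le s\le s_n+\epsilon$ with $n\le m$, where the lower limit is absent for $n=0$. Here $g'=b_n$, so $N(s)=s_{n+1}$. On $[s,N(s)]$ both $g'$ and $\phi$ are nonincreasing, with values in $[b_{n+1},b_n]$. Hence
$$D\le\frac{ke_n}{b_n},\qquad \frac{N(s)-s}{\phi(s)}\ge\frac{e_n+O(\epsilon)}{b_n}.$$

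*Second kind:* $s_n+\epsilon\le s\le s_n+2\epsilon$ with $n<m$. Here $\phi(s)=b_{n+1}\le a\le b_n$, where $a=g'(s)$. Since $N(s)\le N(s_{n+1})=s_{n+2}$, both functions stay at or above $b_{n+2}$ on $[s,N(s)]$. By the last identity in (6),
$$D\le\frac{b_n-b_{n+2}}{a}=\frac{k\,b_ne_n}{a\,b_{n+1}},\qquad \frac{N(s)-s}{\phi(s)}=\frac{b_ne_n+O(\epsilon)}{a\,b_{n+1}}.$$

In both cases (5) holds with $K=k+O(\epsilon)$, which is below $h$ for small $\epsilon$. In (a) we have $r<s_m$ for small $\epsilon$, so these cases cover $S'$.

In (b), the estimate for the second kind also applies with $n=m$, since neither function ever falls below $b_{m+1}$. For $s\ge s_m+2\epsilon$ both functions are constant between $s$ and $N(s)$, so $D=0$. Finally $\eta_n=e_n+O(\epsilon)$ for $n\le m$. Let $\epsilon\to0$ and then $k\to h$. ∎

**CLAIM 2.2** For $h=1/3$ and every $r$, Theorem 1.0 fails if (1) is required only at the points

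(a) $\xi=x+tf'(x)^{-1}f(x)$ with $0\le t\le1$, or only at the points

(b) $\xi=x-tf'(x)^{-1}f(x)$ with $0\le t<1$.

**PROOF** (a) On the real line take $x_0=0$. Let $f(s)=s-1$ for $s\le0$ and $f(s)=-\frac34-\frac14e^{-4s}$ for $s>0$. Then $\beta_0=\eta_0=1$ and $f<-\frac34$, so there is no root. With $a=f'(x)$, the test points satisfy $\xi\le x$, and hence $a\le f'(\xi)\le1$. The left side of (1), divided by $\beta(x)\eta(x)$, is at most $a(1-a)/|f(x)|\le1/3$.

(b) In Construction 2.0 take $g(s)=s-1+\max(s,0)^2/6$ and
$$\psi(s,w)=\frac{w(1-s)^4}{(1-s)^4+w^2}\quad(s<1),\qquad \psi(s,w)=0\quad(s\ge1).$$
We have $|\psi|\le(1-s)^2/2$, so $\psi$ is differentiable on the line $s=1$ as well as off it. Direct differentiation gives $|\psi_w|\le1$. Also $\phi(s)=1$ for $s<1$ and $\phi(s)=0$ for $s\ge1$, so points of $S'$ have $s<1$.

For such $s$ we have $g(s)+g'(s)(1-s)\ge0$, that is, $N(s)\le1$. The test points therefore have $\sigma<1$, and there $D\le|\sigma-s|/3$. Thus $K=1/3$ is admissible. But at $x_1=(1,0,0)$ the derivative is singular and $f(x_1)\neq0$, so the Newton sequence breaks down. ∎

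**NUMERICAL COMPUTATIONS 3.0**

For $h=1/3$, the best possible bounds on $\eta_n/\eta_0$ compare with the printed ones as follows.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bound (2) | $1/2$ | $1/6$ | $1/48$ | $3.31\times10^{-4}$ |
| Printed $R_n$ | $1/3$ | $1/12$ | $3/256$ | $5.21\times10^{-4}$ |

The first four terms of $\rho(1/3)$ already add up to $27/16=1.6875>1.68$, and $\rho(1/3)=1.68783\ldots$.

For $h=0.33$ we have $c_0>2.03$, $c_1>3.12$, $c_2>8.7$ and $c_3>74$, which give $\rho(0.33)<1.67$. Theorem 1.0 therefore holds with the printed radius $1.68$ whenever $K\beta_0\eta_0\le0.33$.

**Bibliography 4.0**

P. G. Ciarlet and C. Mardare, On the Newton–Kantorovich theorem, Analysis and Applications 10 (2012), 249–269.

O. P. Ferreira and B. F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704 (2012).

A. A. Goldstein, How good are global Newton methods? Part 2, Report NPS-53-88-010, Naval Postgraduate School, Monterey, 1988.

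A. A. Goldstein, A modified Kantorovich inequality for the convergence of Newton's method, in Mathematical Developments Arising from Linear Programming, Contemporary Mathematics 114, AMS, 1990.

L. V. Kantorovich, Functional analysis and applied mathematics, Uspekhi Mat. Nauk 3, no. 6 (1948), 89–185.

G. Lecerf and J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, ACM Communications in Computer Algebra 50 (2016), 1–11.

Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

J. M. Ortega, The Newton–Kantorovich theorem, American Mathematical Monthly 75 (1968), 658–660.

S. Smale, Algorithms for solving equations, Proceedings of the International Congress of Mathematicians (1986), Vol. 1, 172–195.
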